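# Is the Modality Gap a Sinkhorn Solver? An Optimal Transport Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models such as CLIP place images and texts in two separated clusters. A recent explanation of this modality gap assumes that the two softmax matrices in the loss remain doubly stochastic during training. We ask where that property comes from, and prove that the gap produces it. When free embeddings start in two tight clusters, their coordinates along the gap quickly become Sinkhorn potentials. The remaining coordinates then follow the gradient flow of a different objective, the Sinkhorn loss of inverse optimal transport. The error bound for the embeddings does not depend on the number of pairs or the dimension, and it holds at arbitrarily low temperature. We also prove that the Sinkhorn flow drives its loss to zero from almost every initialization, in every dimension. It follows that ordinary contrastive training reaches perfect retrieval from random clusters with a sufficiently large gap. Finally, we show that closing such a gap erases the potentials and can reduce accuracy from 100% to chance, even when the gap is arbitrarily close to orthogonal.

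## 1. Introduction

The loss used to train CLIP [1] normalizes a matrix of image-text similarities twice, once by rows and once by columns. Each image spreads one unit of probability over the texts, and each text spreads one unit over the images. The amount that a point *receives* is not normalized. A text that is close to many images, a "hub", can receive far more than one unit.

Chowers et al. [2] found that these received amounts are central to the modality gap [3]. They argue that training preserves a gap orthogonal to both modalities provided that every point receives exactly one unit, that is, provided that both softmax matrices are doubly stochastic. They assume this property and observe it approximately in simulations. It is to be expected once the model has matched all pairs, since both matrices are then near the identity. It is much less clear why it should hold while the model is still learning.

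In this work we show that the gap itself is the reason. Moving a text slightly towards a distant cluster of images raises all of its logits by nearly the same large amount. A gap therefore gives every embedding a bias term with a very high learning rate. These biases balance the softmax matrices, as Sinkhorn's algorithm would, before the other coordinates have had time to move.

In Section 3.2 we prove that this changes the objective: with a large gap, gradient flow on the contrastive loss follows gradient flow on the Sinkhorn loss. In Section 3.3 we prove global convergence of the second flow and transfer the result to the first. In Section 4 we identify what is lost when the gap is closed after training.

## 2. Related Work

Liang et al. [3] observed that randomly initialized encoders produce narrow, separated cones. Zhang et al. [4] explain an orthogonal gap through dimensions that are collapsed at initialization. Yaras et al. [5] analyze gradient flow with a learned temperature. Their bound on the closing rate assumes parallel modalities and a positive margin throughout training. More recent accounts study population energies [6] and the low-temperature loss [7].

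The closest work is [2], whose model we use. Its first theorem approximates the gradient at tight clusters. Its second assumes flat modalities and double stochasticity at all later iterations. We follow the trajectory from a condition on the initialization alone, and derive approximate flatness, approximate double stochasticity and correct retrieval.

A separate line of work views InfoNCE as a single normalization step of entropic optimal transport, and proposes running further Sinkhorn steps inside the loss [8, 9, 10]. Optimal and stationary configurations of related objectives are studied in [11]. The Sinkhorn loss below comes from this literature. To our knowledge, neither its emergence from the unmodified CLIP loss nor the global convergence of its flow has been shown before.

Recent studies find that reducing the gap introduces class-wise biases and creates hubs [12, 13]. Our results give a mechanism by which training stores a correction for hubs along the gap.

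Several ingredients are classical. Additive weights can balance a nearest neighbor assignment [14]. Separating fast from slow variables is the idea of Tikhonov's theorem, although we use an entropy argument to obtain uniform constants. Our last step in proving global convergence adapts the stable manifold argument for avoiding saddles [15] to saddles at infinity.

## 3. Theory

### 3.1. Notation and Definitions

The embeddings $x_1,\dots,x_N$ and $y_1,\dots,y_N$, with $N\ge2$, are free variables in a space $\Omega$. As in [2], $\Omega$ is either $\mathbb R^d$ (with $d\ge2$) or the unit sphere in $\mathbb R^d$ (with $d\ge3$). We write $P_x$ for the projection onto the tangent space at $x$, which is the identity in the first case.

For a family $a=(a_i)_{i\le N}$, let $\bar a$ be its mean, $\tilde a_i=a_i-\bar a$, and $\|a\|^2=\frac1N\sum_i|a_i|^2$. Families of vectors are treated as matrices with rows $a_i$. The global gap is $\bar x-\bar y$. For $N\times N$ matrices we set
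$$\langle A,B\rangle=\tfrac1N\textstyle\sum_{ij}A_{ij}B_{ij},\qquad \mathrm{KL}(A\|B)=\langle A,\log A-\log B\rangle,$$
with entrywise logarithms.

Let $Q^x$ and $Q^y$ be the row and column normalizations of the matrix $e^{-|x_i-y_j|^2/\tau}$. The contrastive loss and the received masses are
$$\mathcal L=-\frac1N\sum_i\big(\log Q^x_{ii}+\log Q^y_{ii}\big),\qquad S^x_i=\sum_jQ^y_{ij},\qquad S^y_j=\sum_iQ^x_{ij}.$$
Both $S^x$ and $S^y$ have mean 1. Double stochasticity means that all their entries equal 1. With $M=(Q^x+Q^y)/2$, the gradient flow of $\frac{N\tau}4\mathcal L$ is
$$\dot x_i=P_{x_i}\sum_j(M-I)_{ij}(x_i-y_j),\qquad \dot y_j=P_{y_j}\sum_i(M-I)_{ij}(y_j-x_i).\tag{1}$$

By Sinkhorn's theorem [16], for any two families of vectors $U,V$ there is a unique doubly stochastic matrix of the form
$$\Pi(U,V)_{ij}=\exp\Big(\tfrac2\tau\,(U_i\cdot V_j-\varphi_i-\psi_j)\Big).$$
We call $\varphi,\psi$ the potentials. The matrix $\Pi$ depends smoothly on $(U,V)$ and is unchanged if either family is translated. The *Sinkhorn loss* is $\mathcal L_{\rm S}=-\frac2N\sum_i\log\Pi_{ii}$. The gradient flow of $\frac{N\tau}4\mathcal L_{\rm S}$, which we call the *Sinkhorn flow*, is
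$$\dot U=(I-\Pi)V,\qquad \dot V=(I-\Pi^\top)U.\tag{2}$$

### 3.2. Why Should the Softmax Matrices Be Doubly Stochastic?

The two losses differ by a penalty for imbalance. This is a case of Csiszár's Pythagorean identity [17]; see also [10].

**Lemma 3.1.** *With $\Pi=\Pi(x,y)$,*
$$\mathcal L=\mathcal L_{\rm S}+\mathrm{KL}(\Pi\|Q^x)+\mathrm{KL}(\Pi\|Q^y).$$

*Proof.* For either matrix $Q$, the difference $\log\Pi_{ij}-\log Q_{ij}$ has the form $a_i+b_j$. It therefore has the same inner product with $\Pi$ as with $I$. ∎

We will see that a gap makes this penalty decay much faster than the rest of the loss. Fix centers $p,q\in\Omega$ and let $g=p-q$ and $\gamma=|P_pg|$. In $\mathbb R^d$, $\gamma$ is the distance between the centers. On the sphere it is the sine of their angle. We assume $\gamma>0$.

Let $H=g^\perp$ in $\mathbb R^d$, and $H=\{p,q\}^\perp$ on the sphere. Write $\xi_i=x_i-p$ and $\eta_j=y_j-q$, and let $u_i,v_j$ be their projections onto $H$. Position along the gap is measured by the *heights*
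$$\alpha_i=\tfrac12\big(|x_i-q|^2-|g|^2\big),\qquad \beta_j=\tfrac12\big(|y_j-p|^2-|g|^2\big).$$
Expanding the square gives
$$-\tfrac12|x_i-y_j|^2=\xi_i\cdot\eta_j-\alpha_i-\beta_j-\tfrac12|g|^2.\tag{3}$$
The heights enter the logits exactly as potentials do. For tight clusters, (1) also gives $\dot\alpha_i\approx\frac12\gamma^2(S^x_i-1)$. Thus a point that receives too much mass retreats until its excess is gone.

**Assumption 3.2.** At initialization $|\xi_i|,|\eta_j|\le\epsilon$ for all $i,j$, and $\tau\le\epsilon\gamma$. We write $\delta=\epsilon/\gamma$.

The second condition can always be met by enlarging $\epsilon$. Hence $\delta$ is small when both the cluster radius and $\sqrt\tau$ are small relative to $\gamma$.

**Theorem 3.3.** *For every $T\ge1$ there is a constant $C$, depending only on $T$, with the following property. Suppose Assumption 3.2 holds with $\delta\le1/C$, and let $t_*=C\delta\log(1/\delta)$. Let $(x,y)$ follow the contrastive flow (1). Let $(U,V)$ follow the Sinkhorn flow (2) in $H$, started at $(u(0),v(0))$. Then:*

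*(a) The softmax matrices become nearly doubly stochastic:*
$$\int_{t_*}^T\big(\|S^x-1\|^2+\|S^y-1\|^2\big)\,dt\le C\delta^2.$$

*(b) The embeddings follow the Sinkhorn flow: for all $t\le T$,*
$$\|u-U\|+\|v-V\|\le C\epsilon\sqrt\delta.$$

*(c) Both softmax matrices follow $\Pi=\Pi(U,V)$:*
$$\int_{t_*}^T\big(\mathrm{KL}(Q^x\|\Pi)+\mathrm{KL}(Q^y\|\Pi)\big)\,dt\le C\delta\,\epsilon^2/\tau.$$

*(d) The gap persists and the modalities flatten. Each mean moves by at most $C\epsilon\sqrt\delta$ up to time $T$, and for $t\in[t_*,T]$,*
$$\|\tilde x-\tilde u\|+\|\tilde y-\tilde v\|\le C\epsilon\sqrt\delta.$$

*Proof Sketch.* A barrier argument keeps every point close to its center, even though a hub may receive mass of order $N$. The Gibbs inequality then shows that the variance of the heights decays at a rate of order $1/\delta$. After this, little loss remains to be dissipated. Any imbalance moves a point at speed about $\gamma|S_i-1|$, so the imbalance must be small. Finally, in the derivative of the squared distance between the two flows, the terms that are stiff at low temperature combine into a KL divergence with a favorable sign. The full proof is in Appendix A.1. ∎

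The natural scale of the Sinkhorn flow is $\epsilon$, so (b) is a relative error of order $\sqrt\delta$, uniformly in $N$, $d$ and $\tau$. Balance sets in by time $t_*$, when the coordinates in $H$ have barely moved. It therefore does not depend on the model having learned the matching.

### 3.3. Training with a Large Gap Matches All Pairs

Theorem 3.3 lets us study training through the Sinkhorn flow. This flow is nonconvex, and $N$ may be far larger than the dimension. It nevertheless succeeds, even on a line.

**Theorem 3.4.** *For every $N$, every $\tau>0$ and every dimension $\dim H\ge1$, the Sinkhorn flow satisfies $\Pi(t)\to I$, and hence $\mathcal L_{\rm S}(t)\to0$, from Lebesgue-almost every initialization.*

*Proof Sketch.* Double stochasticity implies that $\|U-V\|$ never increases, so distant pairs interact only weakly. A maximum principle then shows that any two pairs either merge or separate to infinity. Merging is unstable and occurs only on a null set. See Appendix A.2. ∎

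We now combine the two theorems for Gaussian clusters. Fix $N,p,q$ and $\sigma>0$. Draw independent $\zeta_i,\zeta_i'\sim\mathcal N(0,\sigma^2I)$ and set
$$x_i(0)=p+\sqrt\tau\,\zeta_i,\qquad y_i(0)=q+\sqrt\tau\,\zeta_i',\tag{4}$$
normalized if $\Omega$ is the sphere. We let $\tau\to0$. In $\mathbb R^d$ this is equivalent, by scaling, to fixing the temperature and cluster shapes and enlarging the gap.

Let $(U^\circ,V^\circ)$ be the Sinkhorn flow with $\tau=1$, started at the projections of $(\zeta,\zeta')$ onto $H$. Denote its matrix and potentials by $\Pi^\circ,\varphi^\circ,\psi^\circ$.

**Theorem 3.5.** *Under (4), the following hold almost surely.*

*(a) For every $t_0>0$, both $Q^x(t)-\Pi^\circ(t)$ and $Q^y(t)-\Pi^\circ(t)$ tend to zero as $\tau\to0$, uniformly over all $t\in[t_0,\infty)$.*

*(b) The heights become the potentials. For every $t>0$ and all $i,k$,*
$$(\alpha_i-\alpha_k)/\tau\to\varphi^\circ_i-\varphi^\circ_k,\qquad(\beta_i-\beta_k)/\tau\to\psi^\circ_i-\psi^\circ_k.$$

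*(c) There is a time $T$ such that, for all sufficiently small $\tau$ and all $t\ge T$, the cross-modal nearest neighbor of every embedding is its true pair.*

*Proof Sketch.* On bounded time intervals we use Theorem 3.3 and Lemma 3.1. By Theorem 3.4 the loss becomes small, and it can only decrease afterwards. See Appendix A.3. ∎

Part (a) establishes, in the limit, the hypothesis of [2] that both matrices stay doubly stochastic for the rest of training.

The gap is needed for this conclusion. If $p=q$ in $\mathbb R^d$, then by scaling $Q^x(t)$ does not depend on $\tau$. It is almost surely not doubly stochastic for small $t$, because $S_1^y(0)$ is a nonconstant analytic function of the sample.

## 4. What Does Closing the Gap Remove?

Chowers et al. prove that translating a modality along an exactly orthogonal direction preserves nearest neighbors. In our setting the deviations from orthogonality vanish in the limit, but by Theorem 3.5(b) they carry the potentials. By *closing the gap* we mean replacing each $y_j$ with $y_j+\bar x-\bar y$.

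**Theorem 4.1.** *Let $N\ge3$, initialize by (4), and stop training at a fixed time $t>0$.*

*(a) Almost surely, as $\tau\to0$, the cosine between the global gap and each centered embedding tends to zero. However, the increase in $\mathcal L$ caused by closing the gap tends to a strictly positive limit.*

*(b) With positive probability, for all small $\tau$, retrieval is perfect before the gap is closed, while afterwards all the $x_i$ retrieve the same $y_j$.*

*Proof Sketch.* Translation leaves $\mathcal L_{\rm S}$ unchanged. Closing the gap removes the effect of the heights, so the two KL terms of Lemma 3.1 return. For (b) we take one modality much more spread out than the other. See Appendix A.4. ∎

The main algorithm of [2] projects the gap onto an exactly orthogonal direction before translating, and so is not affected. Theorem 4.1 shows that small cosines alone cannot justify omitting that projection. Part (b) establishes that this failure can occur, and does not claim that it is typical.

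## 5. Discussion

We have shown that double stochasticity, previously an assumption used to explain the modality gap, is also a consequence of it. A large gap supplies fast variables that solve an entropic transport problem, while the other coordinates descend the Sinkhorn loss. The gap can thus reduce robustness to noise, as in [2], and at the same time correct for hubs.

Our results concern free embeddings, full-batch gradient flow and a fixed temperature. The geometric estimates hold on bounded time intervals during which the clusters remain tight. They do not determine the gap as $t\to\infty$, and we have not optimized their constants or tested them on trained networks. Whether shared encoders learn the potentials equally quickly remains open.

## A. Theorem Proofs

Throughout, $h=\tau/2$, and $\operatorname{avg}$ denotes an average over an index.

### A.1. Proof of Theorem 3.3

We state estimates for the $x_i$ and write $S=S^x$. Each has a symmetric version for the $y_j$.

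**Estimates for tight clusters.** Say that a configuration *has radius $\rho$* if all $|\xi_i|,|\eta_j|\le\rho$. Suppose this holds, that $\tau\le\gamma\rho$, and that $\theta=\rho/\gamma$ is below a small absolute constant. The constants in this part are absolute. On the sphere $\gamma\le1$, so $\rho\le\theta$.

Let $n=P_pg$, $w_i=\xi_i-u_i$ and $z_j=\eta_j-v_j$. An orthonormal basis of $H^\perp$ is $n/\gamma$, together with $p$ on the sphere, where $p\cdot\xi_i=-|\xi_i|^2/2$. In both geometries $\alpha_i=n\cdot\xi_i+O(|\xi_i|^2)$, and so
$$|\alpha_i|\le2\gamma|\xi_i|,\qquad w_i=\alpha_in/\gamma^2+O(\theta\rho).\tag{5}$$

Row $i$ of $M$ sums to $(1+S_i)/2$. Hence (1) reads
$$\dot x_i=\tfrac12(S_i-1)n_i+P_{x_i}f_i,\tag{6}$$
where $n_i=P_{x_i}(x_i-q)$ and $f=(I-M)\eta$. These satisfy $|n_i-n|\le2\rho$ and $|f_i|\le2\rho(1+S_i)$.

Project (6) onto $H$. On the sphere, $P_{x_i}$ contributes the extra term $-(x_i\cdot f_i)u_i$. In both cases,
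$$\dot u_i=((I-M)v)_i+O\big(\rho(|S_i-1|+\theta)\big).\tag{7}$$
Next, $\dot\alpha_i=\frac12(S_i-1)|n_i|^2+n_i\cdot f_i$. Since $n\perp H$, this gives
$$\dot\alpha_i=\tfrac12\gamma^2(S_i-1)+n\cdot((I-M)\tilde z)_i+O\big(\gamma\rho(|S_i-1|+\theta)\big).\tag{8}$$
In particular,
$$\dot\alpha_i=\tfrac12\gamma^2\big[S_i-1+O(\theta(1+S_i))\big],\qquad 0.9S_i-1.1\le\frac{2\dot\alpha_i}{\gamma^2}\le1.1S_i-0.9.\tag{9}$$

Define $J(\alpha)=h\log\operatorname{avg}_ie^{-\tilde\alpha_i/h}$. By the power mean inequality this expression is nonincreasing in $h$, so we can bound it from below by replacing $h$ with $4\gamma\rho$. We have $|\tilde\alpha_i|\le4\gamma\rho$. Using $e^r\ge1+r+r^2/3$ on $[-1,1]$ and $\log(1+r)\ge r/2$ on $[0,1]$, we obtain
$$J(\alpha)\ge\|\tilde\alpha\|^2/(24\gamma\rho).\tag{10}$$

Column $j$ of $Q^y$ has entropy at most $\log N$. By (3), this says
$$\sum_iQ^y_{ij}(\xi_i\cdot\eta_j-\alpha_i)\ge h\log\operatorname{avg}_ie^{(\xi_i\cdot\eta_j-\alpha_i)/h}.$$
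Use $|\xi_i\cdot\eta_j|\le\rho^2$ and average over $j$ to get
$$\operatorname{avg}_i(S_i-1)\alpha_i\le2\rho^2-J(\alpha).\tag{11}$$

Finally, by (3) and (1), the energy $E=\frac\tau4\mathcal L-h\log N$ satisfies
$$E=\tfrac12\big(J(\alpha)+J(\beta)\big)+O(\rho^2),\qquad\dot E=-\|\dot x\|^2-\|\dot y\|^2.\tag{12}$$

**Lemma A.1.** *There are absolute constants $K>1$ and $c>0$ such that, under Assumption 3.2 with $\delta\le c$, the configuration has radius $K\epsilon$ for all $t\le K^{-2}$.*

*Proof.* Put $\rho=K\epsilon$. Given $K$, take $c\le K^{-2}$ small enough for the estimates above to apply. Then $\rho^2\le\gamma\epsilon$. Consider the maximal initial interval in $[0,K^{-2}]$ on which the configuration has radius $\rho$. None of the constants below depends on $K$.

By (5), (9) and (11), $\frac d{dt}\|\alpha\|^2\le C\gamma^2\rho^2$. Hence $\|\alpha\|\le B/2$, where $B=C_1\gamma\epsilon$ and $C_1\ge4$ is absolute. At most $N/4$ indices therefore have $|\alpha_k|>B$. Moreover,
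$$\alpha_k\ge\alpha_i+B\quad\Longrightarrow\quad S_k\le S_i/4,\tag{13}$$
because in that case $Q^y_{kj}/Q^y_{ij}\le e^{(2\rho^2-B)/h}\le e^{-4}$ for every $j$. Initially all $|\alpha_i|\le B/2$.

*Upper barrier.* Suppose $\alpha_i\ge2B$. By (13), at least $3N/4$ indices satisfy $S_k\ge4S_i$. Since $\sum_kS_k=N$, we have $S_i\le1/3$, and (9) gives $\dot\alpha_i<0$. Thus $\alpha_i\le2B$ throughout.

*Lower barrier.* Let $\Phi=\operatorname{avg}_k(-B-\alpha_k)_+$, so that $0\le\Phi\le B/2$. Call $k$ *low* if $\alpha_k<-B$. Suppose $\alpha_i\le-2B$. By (13), the low indices receive total mass at least $N(1-S_i/4)$, and there are at most $N/4$ of them. At almost every such time, (9) gives
$$2\dot\Phi=-\frac2N\sum_{k\text{ low}}\dot\alpha_k\le\gamma^2\Big[\frac{1.1}4-0.9\Big(1-\frac{S_i}4\Big)\Big]=\frac{\gamma^2}2(0.45S_i-1.25)\le\dot\alpha_i.$$
So $\alpha_i-2\Phi$ is nondecreasing while $\alpha_i\le-2B$. It follows that $\alpha_i\ge-3B$ throughout.

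Integrating (9) now gives $\int(1+S_i)\,dt\le C(K^{-2}+\delta)\le CK^{-2}$. By (7), $|u_i|\le C\epsilon$. By (5) and the barriers, $|w_i|\le C\epsilon$. Hence the configuration has radius $C_2\epsilon$ for an absolute $C_2$. Choosing $K>C_2$ shows that the interval is all of $[0,K^{-2}]$. ∎

We now prove the theorem. From here on, constants may depend on $T$. Iterating Lemma A.1 shows that, for small $\delta$, the configuration has radius $\rho=K_T\epsilon$ on $[0,T]$, with $K_T$ depending only on $T$. By (2), $|U_i|,|V_j|\le e^{2T}\epsilon$, and we take $K_T\ge e^{2T}$. Thus $\theta=K_T\delta$. Write
$$W=\|\tilde\alpha\|^2+\|\tilde\beta\|^2,\qquad J=J(\alpha)+J(\beta),\qquad s^2=\|S^x-1\|^2+\|S^y-1\|^2.$$

**Step 1: Flattening.** By (9), (11) and then (10),
$$\dot W\le-\gamma^2J+C\gamma^2\rho^2\le-\frac W{24\theta}+C\gamma^2\rho^2.\tag{14}$$
Let $t_1=24\theta\log(1/\theta)$. For $t\in[t_1,T]$, (14) and (5) give
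$$W\le C\gamma^2\rho^2\theta,\qquad\|\tilde w\|^2+\|\tilde z\|^2\le C\rho^2\theta.\tag{15}$$
Since $\tilde w=\tilde x-\tilde u$, this is the second claim of (d). We choose the constant in the theorem so that $2t_1\le\min(t_*,1)$.

**Step 2: Double stochasticity.** Integrate the first inequality of (14) over $[t_1,2t_1]$ and use (15). This shows that $J\le C\rho^2$ at some time in that interval. By (12), $E\le C\rho^2$ from then on, while $E\ge-C\rho^2$ throughout. Therefore
$$\int_{2t_1}^T\big(\|\dot x\|^2+\|\dot y\|^2\big)\,dt\le C\rho^2.$$
By (6), $|\dot x_i|\ge\frac\gamma4|S_i-1|-4\rho$. Hence
$$\int_{2t_1}^Ts^2\,dt\le C\theta^2,\qquad\int_{2t_1}^Ts\,dt\le C\theta,\tag{16}$$
which proves (a).

Now average (6), using $\bar S=1$ and $\bar f=\frac12\operatorname{avg}_j(1-S_j^y)\eta_j$. Since the mean absolute deviations of $S^x$ and $S^y$ from 1 are at most $\min(2,s)$, we get $|\frac d{dt}\bar x|\le C\rho(\min(1,s)+\theta)$. The mean therefore moves by at most $C\rho(t_1+\theta)\le C\rho\sqrt\theta$. This completes (d).

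**Step 3: Comparing the flows.** Let $a=u-U$, $b=v-V$ and $\Delta=\|a\|^2+\|b\|^2$. By (9) and (5), $\int_0^{2t_1}(1+S_i)\,dt\le Ct_1$. By (7) and (2), it follows that
$$\Delta\le C\rho^2t_1^2\le C\rho^2\theta\qquad\text{on }[0,2t_1].\tag{17}$$

Let $t\ge2t_1$, and let $\mathcal E$ denote any quantity that is $O(\rho^2(s+\theta))$. For families $a',b'$ with entries $O(\rho)$, the inequality $2|a'_i\cdot b'_j|\le|a'_i|^2+|b'_j|^2$ gives
$$|\langle A,a'b'^\top\rangle|\le\tfrac12\big(\|a'\|^2+\|b'\|^2\big)+C\rho^2s\qquad\text{for }A\in\{I,\Pi,Q^x,Q^y,M\}.\tag{18}$$
Subtract (2) from (7) and use the identity $av^\top+ub^\top=uv^\top-UV^\top+ab^\top$. This yields
$$\tfrac12\dot\Delta=\langle2I-\Pi-M,ab^\top\rangle-\Gamma+\mathcal E\le2\Delta-\Gamma+\mathcal E,\tag{19}$$
where $\Gamma=\langle M-\Pi,\,uv^\top-UV^\top\rangle$.

To evaluate $\Gamma$, let $D(Q)=\langle Q-\Pi,\log Q-\log\Pi\rangle$. This equals $\mathrm{KL}(Q\|\Pi)+\mathrm{KL}(\Pi\|Q)$, and both terms are nonnegative. By (3), up to a function of $i$ alone,
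$$h(\log Q^x_{ij}-\log\Pi_{ij})=u_i\cdot v_j-U_i\cdot V_j+\tilde w_i\cdot\tilde z_j+(\bar w\cdot z_j+\psi_j)-\beta_j.$$
The rows of $Q^x-\Pi$ sum to zero, and its columns sum to $S^y_j-1$. When we pair this matrix with the expression above:

- Functions of $i$ alone contribute zero.
- The term $\tilde w_i\cdot\tilde z_j$ contributes $\mathcal E$, by (15) and (18).
- The term $\bar w\cdot z_j+\psi_j$ contributes $\mathcal E$, since it varies with $j$ by $O(\rho^2)$. For $\psi$ this follows from $\psi_j=h\log\sum_ie^{(U_i\cdot V_j-\varphi_i)/h}$.

Averaging the result with the same computation for $Q^y$ gives
$$\tfrac h2\big(D(Q^x)+D(Q^y)\big)=\Gamma-\tfrac12\operatorname{avg}_i\big[(S^x_i-1)\alpha_i+(S^y_i-1)\beta_i\big]+\mathcal E.$$

The remaining average is a time derivative, up to $\mathcal E$. Multiply (8) by $2\tilde\alpha_i/\gamma^2$ and average over $i$. The middle term is $\mathcal E$, by (15) and by (18) with $a'_i=\tilde\alpha_in/\gamma^2$ and $b'=\tilde z$. Adding the version for $\beta$, we get
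$$\dot W/\gamma^2=\operatorname{avg}_i\big[(S^x_i-1)\alpha_i+(S^y_i-1)\beta_i\big]+\mathcal E.$$

Substituting the last two displays into (19) gives
$$\frac d{dt}\Big(\Delta+\frac W{\gamma^2}\Big)+h\big(D(Q^x)+D(Q^y)\big)\le4\Delta+C\rho^2(s+\theta).$$
By (15), (16), (17) and Grönwall's inequality, $\Delta\le C\rho^2\theta$ on $[0,T]$. Integrating the inequality then gives $h\int_{2t_1}^T(D(Q^x)+D(Q^y))\,dt\le C\rho^2\theta$. These are (b) and (c). ∎

### A.2. Proof of Theorem 3.4

We begin with a bound on the entries of $\Pi$. By Birkhoff's theorem, $\Pi$ is a convex combination of permutation matrices. Given $i\ne j$, some permutation $\pi$ with $\pi(i)=j$ has weight at least $\Pi_{ij}/N!$. For this permutation,
$$\Big(\frac{\Pi_{ij}}{N!}\Big)^N\le\prod_k\frac{\Pi_{k\pi(k)}}{\Pi_{kk}}=\exp\Big(-\frac1h\sum_kU_k\cdot(V_k-V_{\pi(k)})\Big).\tag{20}$$

Rescale so that $h=1$. In this proof $|\cdot|$ also denotes the Frobenius norm, and constants may depend on $N$. Put
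$$Z=(U,V),\qquad G=UV^\top,\qquad F=-\sum_i\log\Pi_{ii},\qquad d_{ij}^2=|U_i-U_j|^2+|V_i-V_j|^2.$$
The vector field (2) is smooth and grows at most linearly. Its time-$t$ maps are therefore diffeomorphisms.

**Step 1: Derivatives.** We have $d\Pi_{ij}=\Pi_{ij}(dG_{ij}-d\varphi_i-d\psi_j)$, and $d\Pi$ has zero row and column sums. Summing over $i,j$ gives $dF=\sum_{ij}(\Pi-I)_{ij}\,dG_{ij}$. Thus (2) is $\dot Z=-\nabla F$.

The zero sums are also the normal equations of a weighted least squares problem. Consequently, the second derivative of $F$ in a direction $(a,b)$ is
$$2\sum_{ij}(\Pi-I)_{ij}\,a_i\cdot b_j+\min_{\varphi',\psi'}\sum_{ij}\Pi_{ij}\big(a_i\cdot V_j+U_i\cdot b_j-\varphi'_i-\psi'_j\big)^2.\tag{21}$$
Taking $\varphi'_i=a_i\cdot V_i$ and $\psi'_j=U_j\cdot b_j$ shows that the minimum lies in $[0,\kappa(|a|^2+|b|^2)]$, where $\kappa=\sum_{ij}\Pi_{ij}d_{ij}^2$.

**Step 2: True pairs stay close.** Let $\Pi_s$ and $\Pi_a$ be the symmetric and antisymmetric parts of $\Pi$. Then
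$$\dot U-\dot V=-(I-\Pi_s)(U-V)-\Pi_a(U+V).$$
The matrix $I-\Pi_s$ is positive semidefinite. Since $\Pi_a$ has zero row and column sums,
$$\frac12\frac d{dt}|U-V|^2\le-2\sum_{ij}(\Pi_a)_{ij}G_{ij}=-\frac12\sum_{ij}(\Pi_{ij}-\Pi_{ji})\log\frac{\Pi_{ij}}{\Pi_{ji}}\le0.$$
Each trajectory therefore stays in a region $\max_i|U_i-V_i|\le R$, for some integer $R$.

In that region, put $e_k=|V_k-V_{\pi(k)}|$. The sum in (20) is at least $\sum_k(e_k^2/2-Re_k)\ge e_i^2/4-NR^2$. Hence
$$\Pi_{ij}\le C_R\,e^{-c\,d_{ij}^2}.\tag{22}$$
Since $\dot U_i=\sum_j\Pi_{ij}(V_i-V_j)$, and similarly for $V$, the gradient is bounded in this region. By (21), so is the Hessian. As $F\ge0$, the function $|\nabla F(Z(t))|^2$ is integrable. It has a bounded derivative, so $\nabla F(Z(t))\to0$.

**Step 3: Each $d_{ij}$ tends to $0$ or to $\infty$.** Otherwise, by continuity, $d_{ij}$ converges to a number in $(0,\infty)$ along some sequence of times tending to infinity. Pass to a subsequence along which $\Pi\to\Pi^\infty$ and, for each $k$, either $d_{ik}\to\infty$ or $(U_k-U_i,V_k-V_i)$ converges to some $(U_k^\infty,V_k^\infty)$. Let $\mathcal C$ be the set of indices of the second kind. It contains $i$ and $j$.

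By (22), the restriction of $\Pi^\infty$ to $\mathcal C$ is doubly stochastic. It is also strictly positive. To see this, take $k,l\in\mathcal C$ and choose $k',l'\in\mathcal C$ with $\Pi^\infty_{kl'},\Pi^\infty_{k'l}>0$. In the identity
$$\Pi_{kl}\Pi_{k'l'}=\Pi_{kl'}\Pi_{k'l}\,e^{(U_k-U_{k'})\cdot(V_l-V_{l'})},\tag{23}$$
the right side has a positive limit, so $\Pi^\infty_{kl}>0$.

By (22) and $\nabla F\to0$, we have $V^\infty=\Pi^\infty V^\infty$ and $U^\infty=(\Pi^\infty)^\top U^\infty$ on $\mathcal C$. A strictly positive stochastic matrix fixes only constant vectors. So $d_{ij}\to0$ along the subsequence, a contradiction.

Every trajectory thus determines a partition $\mathcal P$ of the indices, with $d_{ij}\to0$ within blocks and $d_{ij}\to\infty$ between them. If all blocks are singletons, (22) gives $\Pi\to I$.

**Step 4: Other partitions arise only from a null set.** Fix an integer $R$ and a partition $\mathcal P$ with a block of size at least two. Let $\Pi_{\mathcal P}$ be the matrix that averages within blocks, and set
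$$\Lambda(a,b)=\big((I-\Pi_{\mathcal P})b,\ (I-\Pi_{\mathcal P})a\big).$$
The map $\Lambda$ is symmetric with eigenvalues in $\{-1,0,1\}$. Its eigenspace $E_+$ for the eigenvalue 1 is nonzero. Write $-\nabla F(Z)=\Lambda Z+r(Z)$.

Let $\mathcal K_m(R)$ be the set on which $\max_i|U_i-V_i|\le R$, $d_{ij}\le1/m$ within blocks, and $d_{ij}\ge m$ between blocks. As $m\to\infty$, we have $\kappa\to0$ uniformly on this set, by (22). Also $\Pi\to\Pi_{\mathcal P}$ uniformly, because by (22) and (23) every limit is doubly stochastic and block diagonal with blocks of rank one. Both $\nabla F$ and $\Lambda Z$ tend to zero there. Together with (21), this shows that $r$ and its derivative tend to zero uniformly on $\mathcal K_m(R)$.

Choose $m$ so that the derivative of $r$ has norm at most $1/10$ on $\mathcal K_m(R+1)$, and let $\ell=1/(10m)$. Choose $m'\ge2m$ so that $|r|\le\ell/20$ on $\mathcal K=\mathcal K_{m'}(R)$. Then $r$ is $\frac1{10}$-Lipschitz on $\mathcal K$. Indeed, if two points of $\mathcal K$ are within distance $\ell$, the segment between them lies in $\mathcal K_m(R+1)$. Otherwise the bound on $|r|$ suffices.

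Take two trajectories that remain in $\mathcal K$ for all $t\ge0$. Split their difference as $\omega=\omega_++\omega_-$, with $\omega_+\in E_+$ and $\omega_-\perp E_+$. Then
$$\frac12\frac d{dt}\big(|\omega_+|^2-|\omega_-|^2\big)\ge|\omega_+|^2-\frac{|\omega|^2}{10}\ge0.9\big(|\omega_+|^2-|\omega_-|^2\big).$$
If $|\omega_+(0)|>|\omega_-(0)|$, the difference grows exponentially. This is impossible because velocities are bounded on $\mathcal K$. The starting points of such trajectories therefore form a Lipschitz graph over a subset of $E_+^\perp$, which is a null set.

Every trajectory with partition $\mathcal P$ and bound $R$ enters this null set at some integer time. Preimages of null sets under the flow are null. A countable union over $\mathcal P$, $R$ and the entry time completes the proof. ∎

### A.3. Proof of Theorem 3.5

The projection of the Gaussian sample has a density on $H^{2N}$. By Theorem 3.4, almost surely $\Pi^\circ(t)\to I$. Fix such a sample, and let $\mathcal L^\circ=-\frac2N\sum_i\log\Pi^\circ_{ii}$.

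For small $\tau$, Assumption 3.2 holds with $\epsilon$ a fixed multiple of $\sqrt\tau$. Hence $\delta\to0$ while $\epsilon^2/\tau$ stays fixed. The pair $(U,V)/\sqrt\tau$ solves (2) at temperature 1, and its initial value tends to that of $(U^\circ,V^\circ)$. Continuous dependence on initial values and Theorem 3.3(b,d) give
$$(u,v)/\sqrt\tau\to(U^\circ,V^\circ),\qquad(\tilde x,\tilde y)/\sqrt\tau\to(\tilde U^\circ,\tilde V^\circ),\tag{24}$$
uniformly on compact subsets of $(0,\infty)$. By translation invariance, $\Pi(x,y)\to\Pi^\circ$ in the same sense.

**(a)** By Theorem 3.3(c) and Pinsker's inequality, $Q^x,Q^y\to\Pi^\circ$ in measure on bounded time intervals. The entries of $\Pi^\circ$ are positive and continuous, so $\mathcal L\to\mathcal L^\circ$ in measure. Since $\mathcal L$ is monotone and $\mathcal L^\circ$ is continuous, this convergence is uniform on compact subsets of $(0,\infty)$.

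Both KL terms in Lemma 3.1 therefore tend to zero uniformly on such sets. By Pinsker's inequality, $Q^x,Q^y\to\Pi^\circ$ uniformly on each interval $[t_0,T]$.

For $t\ge T$ we have $\mathcal L(t)\le\mathcal L(T)$ and $\mathcal L^\circ(t)\le\mathcal L^\circ(T)$. Both bounds can be made arbitrarily small by taking $T$ large and then $\tau$ small. Every entry of $Q^x-I$ and $Q^y-I$ is at most $N\mathcal L$ in absolute value, and likewise for $\Pi^\circ$ and $\mathcal L^\circ$. This proves (a).

**(b)** By (3),
$$\log\frac{Q^y_{ij}}{Q^y_{kj}}=\frac2\tau\big[(\xi_i-\xi_k)\cdot\eta_j-(\alpha_i-\alpha_k)\big].$$
By (a), the left side tends to $2[(U_i^\circ-U_k^\circ)\cdot V_j^\circ-(\varphi_i^\circ-\varphi_k^\circ)]$. By (24) and the bound $|\eta_j|=O(\sqrt\tau)$ from Lemma A.1, $(\xi_i-\xi_k)\cdot\eta_j/\tau$ tends to $(U_i^\circ-U_k^\circ)\cdot V_j^\circ$. This proves the claim for $\alpha$, and $\beta$ is symmetric.

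**(c)** Choose $T$ with $\mathcal L^\circ(T)<(\log2)/N$. For small $\tau$ we have $\mathcal L(t)<(\log2)/N$ for all $t\ge T$. Every diagonal entry of $Q^x$ and $Q^y$ then exceeds $1/2$, so every true pair is a pair of mutual nearest neighbors. ∎

### A.4. Proof of Theorem 4.1

After the gap is closed, the cross-modal distances are $|\tilde x_i-\tilde y_j|$. By (24), these distances divided by $\sqrt\tau$ tend to $|\tilde U_i^\circ-\tilde V_j^\circ|$.

**(b)** Fix a unit vector $e\in H$. Let $c_i=ie$ for $i<N$, and let $c_N=-\frac{N(N-1)}2e$. These points have mean zero and are at distance at least 1 from each other. Also $|c_1|=1$ and $|c_j|\ge2$ for $j\ne1$.

For large $\lambda$, let $\mathcal N_r$ be the set where $|U_i-c_i|\le r$ and $|V_i-\lambda c_i|\le r$ for all $i$. On $\mathcal N_{1/4}$, for any permutation $\pi\ne\mathrm{id}$ and with $e_k=|c_k-c_{\pi(k)}|$,
$$\sum_kU_k\cdot(V_k-V_{\pi(k)})\ge\lambda\sum_k\Big(\frac{e_k^2}2-\frac{e_k}4\Big)-O(1)\ge\frac\lambda4-O(1).$$
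Here the constants depend only on $N$. By (20), the off-diagonal entries of $\Pi^\circ$ are exponentially small in $\lambda$, and so are the velocities in (2).

Fix $\lambda$ large enough that trajectories starting in $\mathcal N_{1/8}$ remain in $\mathcal N_{1/4}$ until time $t$, with all $\Pi^\circ_{ii}(t)>1/2$. Starting in $\mathcal N_{1/8}$ has positive probability. By Theorem 3.5(a), retrieval is then perfect for small $\tau$. However, $|\tilde U^\circ_i-\tilde V^\circ_j|=\lambda|c_j|+O(1)$. For large $\lambda$ this is uniquely minimized by $j=1$, for every $i$.

**(a)** The flow is a diffeomorphism, so $(U^\circ(t),V^\circ(t))$ has a density. Almost surely all its centered points are nonzero. They lie in $H$, while the global gap tends to $g\perp H$. By (24), all the cosines tend to zero.

Before closing, the loss tends to $\mathcal L^\circ(t)$. After closing, it tends to the contrastive loss of $(\tilde U^\circ,\tilde V^\circ)$ at temperature 1. By Lemma 3.1, the second limit is strictly larger unless the matrix $Q^x$ of this centered configuration is doubly stochastic.

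The first column sum of that matrix is an analytic function of $(U^\circ,V^\circ)$. It is not identically 1, since it tends to $N$ at $(c,\lambda c)$ as $\lambda\to\infty$. It therefore equals 1 only on a null set, and the increase in loss is almost surely positive. ∎
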